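# Worst-Case Optimal Mechanisms for AI Overviews: Many Queries and Unknown Creator Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2026) ask how a search engine should cite and pay creators once AI Overviews divert their clicks. We solve a max-min version of this problem in which $n$ creators with arbitrary unknown costs spread effort over many queries. The engine knows only that they can produce value $V$ at cost $C$, and it maximizes profit in the worst equilibrium of the worst such market.

For any position biases and any overview that is linear in the ranked page qualities, a *top-up* rule is optimal among anonymous rules that pay for pages query by query. It raises click income to a wage set by the number of pages that reach each quality level. For every monotone submodular overview, we give an explicit mechanism with a closed-form guarantee, which is tight for single-position search as $n\to\infty$.

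Without clicks, this mechanism is an exponentially tilted Shapley value and guarantees $\max_{0<\lambda<1}[(1-e^{-\lambda})V-\frac{\lambda}{1-\lambda}C]$. If, in addition, the overview is as good as the best page and effort may have random outcomes, no payment rule improves on this by more than $V/(2n)$, even one that sees all queries and discriminates among creators. In that setting, rank-based rates and fixed revenue pools lose more than a fifth of the optimum as $n\to\infty$.

## 1 Introduction

An AI Overview answers a query with material from web pages and absorbs clicks that used to pay for those pages. A search engine that wants the supply to continue must replace some of this income. Wu, Tang, Liu, Xu and Yao [1] model the problem as a game in which creators compete for ranked positions and the engine chooses citations and compensation to maximize equilibrium profit.

Their mechanisms treat one query, at most two known cost types, and payments equal to quality times a rank-based rate. They leave open general costs, overviews built from the top $K$ sources, and effort that is allocated across queries. The last of these changes the problem, because payments then determine where creators work. Generous pay on crowded queries buys duplicates while other queries go unanswered. Paying nothing for duplicates can freeze a poor assignment of creators to queries. Other current proposals split a fixed pool by Shapley-type attribution [2], and it is unclear whether either format is the right one. This leads to the following question:

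*How much long-term profit can a search engine secure when it does not know what each creator can produce or at what cost, and which mechanism secures it?*

We keep the position-based model of [1] and let each creator choose from an arbitrary set of costly plans that cover many queries. In the spirit of Carroll [3], the engine knows only that some combination of plans has value at least $V$ and cost at most $C$. A mechanism's guarantee is its lowest equilibrium profit over all markets consistent with this knowledge.

We make four contributions.

(a) **Structural.** For linear overviews, every anonymous rule that pays for pages query by query is weakly dominated by a top-up rule. Its wages and the rank-based citations can be optimized together by linear programming (Theorem 4.7).

(b) **Quantitative.** For all position biases and all monotone submodular overviews, an explicit mechanism guarantees $V\cdot G(C/V,\varphi)$. Here $\varphi$ bounds the share of value that reaches creators through clicks, and $G$ is an explicit formula. Among these rules, the formula is tight for single-position search as $n\to\infty$ (Theorem 4.9).

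(c) **Beyond query-by-query rules.** Without clicks, and for an overview equal to the mean of the top $K$ qualities, we determine the optimum over all payment rules to within $KV/(2n)$. The upper bound uses plans with random outcomes (Theorem 5.2).

(d) **Conceptual.** In single-position search with large $n$ and $\varphi<\sqrt{C/V}$, an optimal mechanism must pay less in total for many perfect pages than for one. This excludes the rates of [1] and every fixed pool (Proposition 4.10).

## 2 Related Works

**Content Creator Competition.** Besides [1], recent work studies rank-based creator contests [4] and learning dynamics among publishers in generative search [5]. Yao et al. [6] pay creators level by level and show that monotone total rewards lose welfare. Without clicks, our top-up rule has their form, and Proposition 4.10 is a profit analogue of their observation. Anagnostides et al. [7] design cost-oblivious payments that approximately maximize submodular value under a fixed budget. Our objective is profit, and our creators receive click income that the designer cannot withhold.

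**Robust Contracts.** Carroll [3] shows that with one agent a linear contract is max-min optimal and guarantees $(\sqrt V-\sqrt C)^2$. Dai and Toikka [8] extend linearity to teams, and Peng and Tang [9] study randomized contracts. These principals know some of the actions and select the equilibrium. Our engine does neither, but it observes individual outputs that are substitutes. Dütting et al. [10] obtain constant-factor guarantees in every equilibrium of a multi-agent contract when costs are known.

**Utility Design.** When actions are free and rewards cost the designer nothing, valid utility games achieve half of the optimum [11]. Gairing's rule achieves $1-1/e$ for coverage [12], and linear programs give optimal rules for resource allocation games [13]. Our program uses the parametrization of [13]. The weights in our tilted Shapley value are those of the Filmus–Ward potential [14], whose parameter measures curvature; see also [15]. We also use smoothness [16, 17], Ramsey's theorem as a route to order invariance [18], and partition systems [19]. The new results are the exact max-min profit with costly plans and costly payments, the treatment of click income, and the upper bound against rules that see the whole market.

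## 3 Model

There are $n\ge2$ creators. We first describe a single query.

**User browsing behavior.** Creator $i$'s page has quality $x_i\in[0,1]$, where $0$ means no page. Pages are ranked by quality with uniform tie-breaking, and $x_{(1)}\ge\dots\ge x_{(n)}$ are the sorted qualities. The page at rank $j$ earns its creator click revenue $p_jx_{(j)}$.

As in [1], the engine chooses the probabilities with which ranks are cited. It thereby selects $p$ from a polytope $\mathcal P$ of nonincreasing nonnegative vectors. Citing the best pages in the most visible slots gives a vector $p^*\in\mathcal P$ whose prefix sums dominate those of every $p\in\mathcal P$. We use no other property of $\mathcal P$.

**AI Overview.** The overview has position bias $p_0\ge0$ and quality $h(x)$. We call a function of $x$ *submodular* if it equals $H$ of the multiset of published qualities, where $H$ is defined on finite multisets, $H(\emptyset)=0$, and the increments $H(R+z)-H(R)$ are nonnegative and nonincreasing in $R$. We assume throughout that $h$ is submodular. This covers every concave increasing function, vanishing at $0$, of the mean quality or of the mean of the top $K$ qualities. The overview is *linear* if $h(x)=\sum_j\eta_jx_{(j)}$ with $\eta_1\ge\dots\ge\eta_n\ge0$.

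**Web page creation.** A *market* has a finite set $Q$ of queries with volumes $\omega_q>0$. Each creator has a finite set of *plans*. A plan has a nonnegative cost and yields a quality on every query. The outcome may be a finitely supported lottery, resolved independently across creators. Publishing nothing is always available at no cost. Nothing else is assumed about plans or costs.

**Search engine's mechanisms.** A *mechanism* consists of $p\in\mathcal P$ and a payment rule $t:[0,1]^n\to\mathbb R_{\ge0}^n$ that is applied on every query. The rule is anonymous, and $t_i(x)=0$ when $x_i=0$. It is otherwise arbitrary. The *reward* $r_i(x)$ is expected click revenue plus $t_i(x)$. A creator's utility is her expected volume-weighted reward minus the cost of her plan.

**Search engine's objective.** As in [1], the engine's revenue is $\alpha[\sum_jp_jx_{(j)}+p_0h(x)]$ with $\alpha>0$. Adding the creators' click revenue gives the *gross value*, and subtracting all rewards gives the profit:

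$$\Phi_p(x)=(1+\alpha)\sum_jp_jx_{(j)}+\alpha p_0h(x),\qquad \pi(x)=\Phi_p(x)-\sum_ir_i(x).$$

Write $\Phi^*=\Phi_{p^*}$ and assume $\Phi^*(1,0,\dots,0)>0$. The *value* of a plan profile is $\mathbb E\sum_q\omega_q\Phi^*(x_q)$, and its *cost* is the sum of the costs of its plans.

Fix $0<C<V$ and put $c=C/V$. A *$(V,C)$-market* contains a profile of value at least $V$ and cost at most $C$. An *equilibrium* is a coarse correlated equilibrium: a distribution over plan profiles under which no creator gains by committing to a fixed plan. The *guarantee* of a mechanism is

$$W(p,t)=\inf_{(V,C)\text{-markets}}\ \inf_{\text{equilibria}}\ \mathbb E\sum_q\omega_q\pi(x_q).$$

The engine maximizes $W$.

**Remark 3.1 (Scope).** Our lower bounds on profit do not use finiteness of the plan sets, so they apply to the continuous efforts of [1]. Our upper bounds use pure Nash equilibria, so the results are the same if the inner infimum ranges over Nash equilibria. Among the upper bounds, only Theorem 5.2 uses random outcomes.

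## 4 Mechanisms for Position-Based Search

Proofs for this section are in Appendix A.

### 4.1 Equilibrium Properties

We bound profit without computing equilibria. For $\kappa\ge0$, a value function $\Phi$ and a reward rule $r$, define

$$\Gamma_{\Phi,r}(x,y)=\Phi(x)-(1+\kappa)\sum_ir_i(x)+\kappa\sum_ir_i(y_i,x_{-i}).$$

This expression is linear in the pair $(\Phi,r)$.

**Lemma 4.1.** *Let $A,\kappa\ge0$, and suppose a mechanism satisfies $\Gamma_{\Phi_p,r}(x,y)\ge A\Phi^*(y)$ for all $x,y\in[0,1]^n$. In any market that contains a profile of value $V'$ and cost $C'$, every equilibrium has profit at least $AV'-\kappa C'$.*

**Remark 4.2 (Learning and private information).** If every creator has average regret at most $\varepsilon$, the bound falls by at most $\kappa n\varepsilon$. It also holds in Bayes–Nash equilibrium when plan sets and costs are private and independent. In that case $V'$ and $C'$ are the expected value and cost of any profile chosen with full information.

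Our mechanisms are built from two reward rules. Let $N(z)$ be the number of pages of quality at least $z$.

**Definition 4.3 (top-up rule).** Given $p$ and wages $f_1,\dots,f_n\ge0$, the top-up rule has rewards

$$r_i(x)=\mathbb E\int_0^{x_i}\max\{p_{\operatorname{rank}(i)},\,f_{N(z)}\}\,dz,$$

where the expectation is over tie-breaking. At each level $z$, the engine pays the shortfall of the creator's click rate below the wage $f_{N(z)}$.

For a value function $\sum_jw_jx_{(j)}$, we call $\sum_{j\le N}w_j$ its *prefix sums*. Put $T_N=\sum_{j\le N}\max\{p_j,f_N\}$, with $T_0=0$.

**Lemma 4.4.** *Let $\Phi$ and $\Phi^*$ be value functions of this form, with prefix sums $S_N$ and $S_N^*$. Suppose that*

$$S_N-T_N+\kappa\,(bf_N+df_{N+1}-T_N)\ \ge\ A\,S^*_{b+d}\tag{1}$$

*for all integers $0\le b\le N\le n$ and $0\le d\le n-N$. Then the top-up rule satisfies $\Gamma_{\Phi,r}(x,y)\ge A\Phi^*(y)$.*

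From now on, a parameter $\lambda\in(0,1)$ is always paired with $\kappa=\lambda/(1-\lambda)$. Let $R_u^{-i}$ contain each page other than $i$'s independently with probability $u$.

**Definition 4.5 (tilted Shapley value).** For a submodular $H$, let

$$r_i^H(x)=(1-\lambda)\int_0^1e^{-\lambda(1-u)}\,\mathbb E\big[H(R_u^{-i}+x_i)-H(R_u^{-i})\big]\,du,$$

with $r_i^H(x)=0$ if $x_i=0$. Replacing the weight $(1-\lambda)e^{-\lambda(1-u)}$ by $1$ gives the Shapley value.

**Lemma 4.6.** *For every submodular $H$, we have $\Gamma_{H,r^H}(x,y)\ge(1-e^{-\lambda})H(y)$.*

### 4.2 Profit-Maximizing Mechanisms

Suppose first that the overview is linear, and let $S_N$ and $S^*_N$ be the prefix sums of $\Phi_p$ and $\Phi^*$. We may assume $f_N\ge p_N$, since raising a smaller wage to $p_N$ changes no reward. Define

$$L(p,f)=\sup\{AV-\kappa C:\ A,\kappa\ge0\text{ satisfy (1)}\},\qquad\sup\emptyset=-\infty.$$

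**Theorem 4.7.** *Let the overview be linear, and let $n$ and $\mathcal P$ be arbitrary.*

1. *The top-up mechanism $(p,f)$ has guarantee exactly $L(p,f)$.*
2. *For every mechanism $(p,t)$, some top-up mechanism $(p,f)$ has at least the same guarantee for all $(V,C)$ simultaneously.*
3. *An optimal mechanism exists. For $\varepsilon\in(0,\frac12)$, one within $\varepsilon V$ of optimal can be found by solving $O(\varepsilon^{-1}\log\frac1{c\varepsilon})$ linear programs, each with $O(n^3)$ constraints besides those of $\mathcal P$.*

The hard markets consist of queries on which the pages are nearly tied. By Ramsey's theorem, there are qualities close to $1$ on which rewards depend, up to a small error, only on rank and on the number of pages. A creator who changes her plan can then be placed at the worst-paid rank. Paying other ranks more than this minimum only strengthens the bad equilibrium. The engine should therefore equalize rewards as far as click income permits, so at each quality level its cash goes first to the lower-ranked pages.

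We next give a closed form that covers every submodular overview.

**Definition 4.8 (click share).** The click share is at most $\varphi\in[0,1)$ if

$$\Phi^*(x)=\sum_jw_jx_{(j)}+H(x),$$

where $w_1\ge\dots\ge w_n\ge0$, $p^*_j\le\varphi w_j$ for all $j$, and $H$ is submodular.

The choice $w=(1+\alpha)p^*$ shows that $\varphi=1/(1+\alpha)$ always works. A linear overview can be absorbed into $w$, which may lower $\varphi$. The *single-position setting* has one clicked position and an overview as good as the best page. After rescaling money, it has $\mathcal P=\{(\varphi,0,\dots,0)\}$ and $\Phi^*(x)=x_{(1)}$.

Let $Z$ be Poisson with mean $\lambda$, and define

$$A(\lambda,\varphi)=1-\sup_{m=0,1,2,\dots}\frac{me^{-\lambda}+\kappa\varphi\Pr[Z\ge m]}{\mathbb E\max\{Z,m\}},\qquad G(c,\varphi)=\max_{0<\lambda<1}\big[A(\lambda,\varphi)-\kappa c\big].\tag{2}$$

The maximum is attained and positive (Appendix A.4). When $A=A(\lambda,\varphi)>0$, define wages by

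$$\kappa f_1=A,\qquad \kappa f_{N+1}=\Big(A-1+(1+\kappa)\big[\max\{\varphi,f_N\}+(N-1)f_N\big]\Big)^+.\tag{3}$$

Let $r^K$ be the top-up reward with click rate $\varphi$ on the first $K$ ranks, click rate $0$ below them, and wage $f_{\lceil N/K\rceil}$ at levels reached by $N$ pages. Put $w_{n+1}=0$. The mechanism $\mathcal M_\lambda$ uses $p^*$ and pays the amount that brings creator $i$'s reward to

$$\sum_{K=1}^n(w_K-w_{K+1})\,r_i^K(x)+r_i^H(x).$$

This amount is nonnegative, because at rank $j$ the sum is at least $\varphi w_jx_i\ge p_j^*x_i$.

**Theorem 4.9.** *Let $0<c<1$ and $0\le\varphi<1$.*

1. *Suppose the click share is at most $\varphi$ and $A(\lambda,\varphi)>0$. For every $n$, in any market that contains a profile of value $V'$ and cost $C'$, every equilibrium of $\mathcal M_\lambda$ has profit at least $A(\lambda,\varphi)V'-\kappa C'$. In particular, the best $\lambda$ guarantees $V\,G(c,\varphi)$.*
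2. *In the single-position setting, the optimal guarantee tends to $V\,G(c,\varphi)$ as $n\to\infty$.*

For the first part, we show that (2) makes the wages (3) nonincreasing, and we reduce general position biases to blocks of $K$ ranks. For the second, we average the constraints (1) with weights $\Pr[Z=N]\max\{N,m\}$, under which the wages cancel.

The function $G$ is nonincreasing in $\varphi$. For a fixed gross value, click income constrains the engine, because it rewards the top page however redundant that page is.

**Proposition 4.10.** *In the single-position setting, suppose a mechanism pays at least as much in total at $(1,\dots,1)$ as at $(1,0,\dots,0)$. Then its guarantee is at most $(\sqrt V-\sqrt C)^2/(2-1/n)$. On the other hand, $V\,G(c,\varphi)>(\sqrt V-\sqrt C)^2/2$ whenever $\varphi<\sqrt c$.*

The hypothesis holds for all the rank-based rates of [1]. It also holds for every mechanism that distributes a fixed share of the query's revenue, whether by the Shapley value or otherwise.

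**Remark 4.11 (Power costs).** The mechanism $\mathcal M_\lambda$ uses $(V,C)$ only to choose $\lambda$. Suppose that, as with the costs $\gamma_ix^\beta$ of [1], a plan can be scaled by any $s\in[0,1]$ at $s^\beta$ times its cost, where $\beta>1$. Suppose also that $h(sx)\ge sh(x)$. Taking $s=(A/\kappa)^{1/(\beta-1)}\le1$ in Theorem 4.9 gives profit at least $As(V'-C')$. This is a constant fraction of the maximum total surplus. We do not claim that this fraction is optimal.

## 5 Mechanisms for Zero-Click Search

We now let $\mathcal P=\{0\}$, so that all creator income comes from the engine. We take $\varphi=0$, $w=0$ and $H=\Phi^*$, and $\mathcal M_\lambda$ becomes the tilted Shapley value. Proofs for this section are in Appendix B.

### 5.1 Equilibrium Properties

**Proposition 5.1.** *In zero-click search with a submodular overview, the tilted Shapley value induces an exact potential game, so every market has a pure Nash equilibrium. If $(1-\lambda)^2e^{-\lambda}=c$, it guarantees*

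$$V\,G(c,0)=(1-e^{-\lambda})V-\frac{\lambda}{1-\lambda}\,C.$$

*Moreover,*

$$\Big(1-\frac1e\Big)(\sqrt V-\sqrt C)^2\ \le\ V\,G(c,0)\ \le\ \frac23(\sqrt V-\sqrt C)^2.$$

The proof does not use the fact that pages are numbers. They may be arbitrary documents, and $H$ may vary with the query. For example, $H$ may count the relevant facts covered, as in [2].

### 5.2 Profit-Maximizing Mechanisms

An engine might try quotas, bonuses for whole portfolios, or different terms for different publishers. A *global mechanism* observes the queries, their volumes, and all realized qualities on all queries. It then makes arbitrary nonnegative payments, which may depend on identities and on $n$, $V$ and $C$. Its guarantee is defined as before.

Let the overview quality be the mean of the top $K\le n$ qualities, and rescale money so that $\Phi^*(x)=x_{(1)}+\dots+x_{(K)}$. Put

$$A_K(\lambda)=\frac{\mathbb E\min\{\operatorname{Poi}(\lambda K),K\}}{K},\qquad G_K(c)=\max_{0\le\lambda<1}\big[A_K(\lambda)-\kappa c\big].$$

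**Theorem 5.2.** *Consider zero-click search with this overview.*

1. *For the maximizing $\lambda$, the top-up mechanism with wages*
$$f_N=(1-\lambda)\int_0^1\Pr\big[\operatorname{Bin}(N-1,u)+\operatorname{Poi}(\lambda K(1-u))<K\big]\,du$$
*guarantees $V\,G_K(c)$. The two random variables are independent.*
2. *No global mechanism guarantees more than $V\big(G_K(c)+\frac K{2n}\big)$, where markets may contain plans with random outcomes.*

Since $G_1(c)=G(c,0)$, no global mechanism improves on the tilted Shapley value by more than $V/(2n)$ when $K=1$.

For the second part, we construct many perfect divisions of the queries among the creators. Each creator has a free plan that, with probability $\lambda$, produces her part of a random division. A fixed point makes these plans pay so well that one perfect division is unattractive to everyone at total cost $C$. The creators then overlap at random, while the engine pays at least $\kappa C$.

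Finally, call a rule a *scaled semivalue* [20] if it replaces the weight in Definition 4.5 by a finite measure $\xi(du)$ on $[0,1]$. Multiples of the Shapley, Banzhaf and leave-one-out values are examples.

**Proposition 5.3.** *In zero-click search with $\Phi^*(x)=x_{(1)}$, the rule of Proposition 5.1 is the only scaled semivalue that guarantees $V\,G(c,0)$ for every $n$.*

## 6 Numerical Examples

**Without clicks.** The table evaluates Propositions 5.1 and 4.10 in the single-position setting. Guarantees are fractions of $V$.

| $C/V$ | optimal $\lambda$ | tilted Shapley value | upper bound for rank-based rates and fixed pools, $n\to\infty$ |
|---|---|---|---|
| 0.01 | 0.847 | 0.516 | 0.405 |
| 0.10 | 0.578 | 0.302 | 0.234 |
| 0.25 | 0.392 | 0.163 | 0.125 |
| 0.50 | 0.213 | 0.057 | 0.043 |

**With clicks.** Take the single-position setting with $\varphi=0.2$ and $\lambda=1/2$. The supremum in (2) is attained at $m=1$ and gives $A\approx0.381$. The wages are approximately $0.381,\ 0.142,\ 0.065,\ 0.042,\dots$ At a level that only one page reaches, that page receives cash at rate $0.181$. At shared levels, the top page receives no cash and the others receive the wage. For $C/V=1/9$, this guarantees more than $0.269V$. Rank-based rates and fixed pools guarantee at most $2V/9\approx0.222V$ in the limit.

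## 7 Conclusion and Discussion

We characterized worst-case optimal compensation for linear overviews, gave a tight closed-form guarantee over all submodular overviews, and showed that for zero-click top-$K$ overviews, seeing the whole market is asymptotically worthless to the engine. In all three results, the optimal reward depends on how redundant a page is.

The optimality statements have limits. With clicks, they concern anonymous query-by-query payments, ranking by quality, and rank-based citations. Throughout, the engine fixes one rule in advance, each creator has at most one page per query, and the criterion is the worst equilibrium. We do not treat bids, adaptation over time, or a lottery over rules, which helps in related contract models [9]. Quality-dependent citations and the exact optimum for a given nonlinear overview also remain open.

## Appendix A: Omitted Proofs in Section 4

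Write $D(x,y)=\sum_i[r_i(y_i,x_{-i})-r_i(x)]$, so that $\Gamma_{\Phi_p,r}(x,y)=\pi(x)+\kappa D(x,y)$.

### A.1 Proof of Lemma 4.1 and Remark 4.2

Let $X$ be the realized equilibrium qualities, and let $Y$ be an independent realization of the given profile. No creator gains by switching to her plan in that profile, and her equilibrium cost is nonnegative. Summing over creators gives

$$\mathbb E\sum_q\omega_qD(X_q,Y_q)\le C'.\tag{4}$$

Apply the hypothesis to $(X_q,Y_q)$, weight by $\omega_q$, and take expectations. Together with (4), this gives profit at least $AV'-\kappa C'$.

With regret $\varepsilon$, the right side of (4) becomes $C'+n\varepsilon$. With private information, let creator $i$ resample the others' types and play her plan in the profile chosen for the resulting type vector. This plan has the same law as her plan under a fully independent type vector, and it is independent of $X_{-i}$. So (4) holds with $Y$ generated from an independent type vector. ∎

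### A.2 Proofs of Lemmas 4.4 and 4.6

**Proof of Lemma 4.4.** At a level $z\in(0,1]$, the creators with $x_i\ge z$ occupy ranks $1,\dots,N(z)$. Hence

$$\Phi(x)=\int_0^1S_{N(z)}\,dz,\qquad\sum_ir_i(x)=\int_0^1T_{N(z)}\,dz.$$

Among the creators with $y_i\ge z$, let $b(z)$ have $x_i\ge z$ and let $d(z)$ have $x_i<z$. After her own deviation, a creator in the first group earns at least $f_{N(z)}$ at level $z$. A creator in the second group earns at least $f_{N(z)+1}$. Also $\Phi^*(y)=\int_0^1S^*_{b(z)+d(z)}\,dz$. Integrating (1) over $z$ proves the claim. ∎

**Proof of Lemma 4.6.** Let $R_u$ contain each page of $x$ independently with probability $u$, and put $F(u)=\mathbb EH(R_u)$. Then $F(0)=0$, $F(1)=H(x)$, and

$$F'(u)=\sum_i\mathbb E[H(R_u^{-i}+x_i)-H(R_u^{-i})].$$

Since increments are nonnegative and nonincreasing,

$$\sum_i\mathbb E[H(R_u^{-i}+y_i)-H(R_u^{-i})]\ge\sum_i\mathbb E[H(R_u+y_i)-H(R_u)]\ge H(y)-F(u).$$

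We have $(1+\kappa)(1-\lambda)=1$ and $\kappa(1-\lambda)=\lambda$. Therefore

$$\Gamma_{H,r^H}(x,y)\ge F(1)-\int_0^1e^{-\lambda(1-u)}\big(F'(u)+\lambda F(u)\big)\,du+(1-e^{-\lambda})H(y).$$

The integrand is the derivative of $e^{-\lambda(1-u)}F(u)$, so the integral equals $F(1)$. ∎

### A.3 Proof of Theorem 4.7

We first turn pairs of quality vectors into markets.

**Lemma A.1.** *Fix a mechanism. Let $(x^s,y^s)$ be finitely many pairs in $[0,1]^n$, with weights $\theta_s\ge0$. If $\sum_s\theta_s\Phi^*(y^s)\ge V$ and $\sum_s\theta_sD(x^s,y^s)\le C$, then $W\le\sum_s\theta_s\pi(x^s)$.*

**Proof.** For each $s$ with $\theta_s>0$ and each permutation $\sigma$ of the creators, create a query $(s,\sigma)$ of volume $\theta_s/n!$. Besides publishing nothing, creator $i$ has two plans. A free plan gives quality $x^s_{\sigma(i)}$ on query $(s,\sigma)$. A plan of cost $C/n$ gives quality $y^s_{\sigma(i)}$. The costly plans make this a $(V,C)$-market.

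Suppose everyone uses the free plan. Publishing nothing earns zero, so it is not a profitable deviation. By anonymity, switching to the costly plan raises a creator's reward by $\frac1n\sum_s\theta_sD(x^s,y^s)\le C/n$. So the free plans form a Nash equilibrium, and its profit is $\sum_s\theta_s\pi(x^s)$. ∎

Fix a mechanism $(p,t)$.

**Step 1: Rewards are bounded.** Suppose $\pi(x)<0$ for some $x$. Give arbitrarily large weight to $(x,x)$ and weight $V/\Phi^*(\mathbf 1)$ to $(\mathbf 1,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Lemma A.1 gives $W=-\infty$, and every upper bound on $W$ is trivial. We may therefore assume $\pi\ge0$. All rewards then lie in $[0,\Phi^*(\mathbf 1)]$.

**Step 2: Extracting wages.** Ramsey's theorem states that every finite coloring of the $N$-element subsets of an infinite set is constant on the $N$-element subsets of some infinite subset.

Fix $\delta\in(0,1)$. For an $N$-element subset of $[1-\delta,1]$, consider a query on which exactly these qualities are published. Color the subset by the rewards of ranks $1,\dots,N$, rounded down to multiples of $\delta$. This is well defined by anonymity. Apply the theorem successively for $N=1,\dots,n$, and choose $z_1>\dots>z_{2n+1}$ from the resulting set.

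We obtain numbers $\rho^\delta_{N,j}$ with the following property. Whenever exactly $N$ pages are published, with distinct qualities among the $z_k$, the reward at rank $j$ is within $\delta$ of $\rho^\delta_{N,j}$.

Along some sequence $\delta\to0$, these numbers converge to limits $\rho_{N,j}$. Payments are nonnegative, so $\rho_{N,j}\ge p_j$. Let $f_N=\min_j\rho_{N,j}$, attained at rank $j(N)$. Then

$$f_N\ge p_N,\qquad\sum_j\rho_{N,j}\ge T_N.$$

These wages do not depend on $(V,C)$.

**Step 3: Realizing each constraint.** Fix $(N,b,d)$ as in (1), and let $x=(z_2,z_4,\dots,z_{2N},0,\dots,0)$. Define $y$ as follows.

- For $i\le b$, let $y_i$ be an odd-indexed $z_k$ that puts $i$ at rank $j(N)$ in $(y_i,x_{-i})$.
- For $N<i\le N+d$, let $y_i=z_{2j(N+1)-1}$, which puts $i$ at rank $j(N+1)$.
- For all other $i$, let $y_i=0$.

Along the sequence $\delta\to0$, we have $\Phi^*(y)\to S^*_{b+d}$ and

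$$\lim\pi(x)\le S_N-T_N,\qquad\lim D(x,y)\le\Delta_{N,b,d}:=bf_N+df_{N+1}-T_N.$$

**Step 4: Duality.** Consider the linear program

$$\min_{\theta\ge0}\ \sum\theta_{N,b,d}(S_N-T_N)\quad\text{s.t.}\quad\sum\theta_{N,b,d}S^*_{b+d}\ge V,\qquad\sum\theta_{N,b,d}\Delta_{N,b,d}\le C.$$

If $\theta$ satisfies both inequalities strictly, Lemma A.1 applies to the pairs of Step 3 for small $\delta$. In the limit, $W(p,t)$ is at most the objective value at $\theta$. A large weight on $(n,n,0)$ satisfies both inequalities strictly, since $\Delta_{n,n,0}\le0<C$. Such points are therefore dense in the feasible set, and $W(p,t)$ is at most the value of the program. Its dual is the program that defines $L(p,f)$. Hence $W(p,t)\le L(p,f)$.

By Lemmas 4.1 and 4.4, the top-up mechanism $(p,f)$ guarantees at least $L(p,f)$. This proves part 2. If $(p,t)$ is itself a top-up mechanism, its limiting rewards are $\max\{p_j,f_N\}$, so Step 2 returns its own wages. This proves part 1.

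**Step 5: Optimization.** The constraints with $b=d=0$ give $S_N\ge T_N\ge f_N$ for $N\ge1$. Since $S_1\le S_1^*$, the constraints $(1,1,0)$ and $(0,0,1)$ then give

$$A\le\min\{1,\kappa\}.\tag{5}$$

Paying nothing, with $f_N=p_N$ and $A=\kappa=0$, is feasible. We may thus restrict attention to $\kappa\le1/c$. The feasible set of $(p,f,A,\kappa)$ is then compact, so an optimum exists.

For fixed $\kappa$, maximizing $A$ over $(p,f,A)$ is a linear program once we introduce variables that bound each $\max\{p_j,f_N\}$ from above. Since $S_N\ge T_N$, multiplying a feasible $(A,\kappa)$ by a factor in $[0,1]$ preserves feasibility. If the optimal $\kappa$ is below $\varepsilon$, then by (5) paying nothing is within $\varepsilon V$ of optimal. Otherwise some grid point $(1-\varepsilon)^k/c\ge\varepsilon(1-\varepsilon)$ lies within a factor $1-\varepsilon$ below the optimal $\kappa$, and using it loses at most $\varepsilon V$. This proves part 3. ∎

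### A.4 Proof of Theorem 4.9

Let $B_m$ be the $m$-th ratio in (2). We will use

$$\mathbb E\max\{Z,m\}=m\Pr[Z\le m]+\lambda\Pr[Z\ge m].\tag{6}$$

We have $B_0=\kappa\varphi/\lambda$ and $B_m\to e^{-\lambda}$. Thus $A(\lambda,\varphi)\le1-e^{-\lambda}$.

For $m\ge1$, we have $\Pr[Z\le m]\ge(1+\lambda)e^{-\lambda}$. If $\kappa\varphi<\lambda/(1+\lambda)$, then (6) gives $B_m<1/(1+\lambda)$ for all $m\ge0$. The limit $e^{-\lambda}$ is also below $1/(1+\lambda)$. Hence

$$\varphi<\frac{1-\lambda}{1+\lambda}\quad\Longrightarrow\quad A(\lambda,\varphi)>\frac{\lambda}{1+\lambda}.\tag{7}$$

So $A(\lambda,\varphi)-\kappa c$ is positive for small $\lambda$. It is upper semicontinuous, is at most $\lambda$, and tends to $-\infty$ as $\lambda\to1$. Its maximum is therefore attained and positive.

**Lemma A.2.** *Let $S_N=S_N^*=\min\{N,K\}$, let $f_1\ge\dots\ge f_{n+1}\ge0$, and put $U_N=S_N-(1+\kappa)T_N$. If $U_N\ge0$ and $U_N+\kappa Kf_{N+1}\ge AK$ for $0\le N\le n$, then (1) holds.*

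**Proof.** Put $s=\min\{b+d,K\}/K$. The left side of (1) is at least

$$U_N+s\kappa Kf_{N+1}=(1-s)U_N+s(U_N+\kappa Kf_{N+1})\ge sAK=AS^*_{b+d}.\qquad∎$$

**Lemma A.3.** *The wages (3) are nonincreasing. For $N\ge1$, the numbers $T^1_N=\max\{\varphi,f_N\}+(N-1)f_N$ satisfy*

$$1-(1+\kappa)T^1_N+\kappa f_{N+1}\ge A,\qquad1-(1+\kappa)T^1_N\ge0.$$

**Proof.** The first inequality is immediate from (3). Given monotonicity, the second follows from the first and $\kappa f_{N+1}\le\kappa f_1=A$. It remains to prove monotonicity.

Put $v_N=\kappa f_N$, $\psi=\kappa\varphi$, $B=1-A$ and $B'=B-\psi/\lambda$. Then $B\ge e^{-\lambda}$, $B'\ge0$, and

$$v_1=A,\qquad v_{N+1}=\Big(\frac{\max\{\psi,v_N\}+(N-1)v_N}{\lambda}-B\Big)^+.$$

The ratios

$$\zeta_N=\frac{\Pr[Z>N]}{\Pr[Z=N]}=\sum_{k\ge1}\frac{\lambda^kN!}{(N+k)!}$$

decrease in $N$ and satisfy $\zeta_N=N\zeta_{N-1}/\lambda-1$. Define $a_1=A$ and $a_{N+1}=Na_N/\lambda-B$. By induction,

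$$\Pr[Z=m]\,a_{m+1}=e^{-\lambda}-B\Pr[Z\le m].$$

Since $B\ge e^{-\lambda}$, this gives $a_{m+1}\le B\zeta_m$. For $m\ge1$, the inequality $B\ge B_m$ and (6) give

$$m\big(e^{-\lambda}-B\Pr[Z\le m]\big)\le\lambda B'\Pr[Z\ge m].$$

Dividing by $m\Pr[Z=m]=\lambda\Pr[Z=m-1]$ gives $a_{m+1}\le B'\zeta_{m-1}$. In summary,

$$a_N\le B\zeta_{N-1}\quad(N\ge1),\qquad a_N\le B'\zeta_{N-2}\quad(N\ge2).\tag{8}$$

Assume $v_1\ge\dots\ge v_N$. We show that $v_{N+1}\le v_N$, and may assume $v_{N+1}>0$. Since $v_k=0$ implies $v_{k+1}=0$, all of $v_1,\dots,v_{N+1}$ are positive, so the positive part can be dropped from the recursion.

*Case 1: $v_N\ge\psi$.* Then $v_k=a_k$ for $k\le N+1$. By (8),

$$v_{N+1}-v_N=(N/\lambda-1)a_N-B\le B(\zeta_N-\zeta_{N-1})\le0.$$

*Case 2: $v_N<\psi$.* Let $m\le N$ be the first index with $v_m<\psi$. Then $v_m=a_m$, and

$$v_{k+1}=(k-1)v_k/\lambda-B'\qquad(m\le k\le N).$$

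We have $m\ge2$, since otherwise $v_2=-B'\le0$. The sequence $B'\zeta_{k-2}$ obeys the same recursion, and by (8) it is at least $v_k$ at $k=m$. Thus $v_N\le B'\zeta_{N-2}$. As $(N-1)/\lambda>1$,

$$v_{N+1}-v_N=\big((N-1)/\lambda-1\big)v_N-B'\le B'(\zeta_{N-1}-\zeta_{N-2})\le0.\qquad∎$$

**Proof of part 1.** We apply Lemma A.2 to $r^K$, whose wages are nonincreasing.

- If $N<K$, then $U_N=N(1-(1+\kappa)T^1_1)\ge0$. The wage for $N+1$ pages is $f_1=A/\kappa$, so both conditions hold.
- If $N\ge K$, put $k=\lceil N/K\rceil$. Then $T_N=K\max\{\varphi,f_k\}+(N-K)f_k\le KT^1_k$. The wage for $N+1$ pages is at least $f_{k+1}$. Both conditions follow from Lemma A.3.

By Lemma 4.4, the function $\Phi^K(x)=x_{(1)}+\dots+x_{(K)}$ satisfies $\Gamma_{\Phi^K,r^K}(x,y)\ge A\Phi^K(y)$. By Lemma 4.6 and $A\le1-e^{-\lambda}$, we also have $\Gamma_{H,r^H}(x,y)\ge AH(y)$. Finally,

$$\Phi^*=\sum_K(w_K-w_{K+1})\Phi^K+H.$$

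Linearity of $\Gamma$ and Lemma 4.1 complete the proof. ∎

**Proof of part 2.** For each $n$, Theorem 4.7 gives wages $f$ and a pair $(A_n,\kappa_n)$ satisfying (1) such that the optimal guarantee is $V(A_n-\kappa_nc)$. By part 1, this is at least $V\,G(c,\varphi)>0$. By (5), $\kappa_n\in[G(c,\varphi),1/c]$ and $A_n\in[0,1]$. Also $f_n\le S_n=1$.

Fix $m$ and $n>m+1$. Let $Z$ be Poisson with mean $\kappa_n/(1+\kappa_n)$. For $0\le N<n$, the constraint $(N,0,1)$ reads

$$\mathbf 1\{N\ge1\}-(1+\kappa_n)T_N+\kappa_nf_{N+1}\ge A_n.$$

Use $T_N\ge Nf_N$ for $N\le m$, and $T_N\ge\varphi+(N-1)f_N$ for $N>m$. Multiply by $\theta_N=\Pr[Z=N]\max\{N,m\}$ and sum. The wages $f_1,\dots,f_{n-1}$ cancel, because

$$\kappa_n\theta_{N-1}=\begin{cases}(1+\kappa_n)N\theta_N,&1\le N\le m,\\(1+\kappa_n)(N-1)\theta_N,&N>m.\end{cases}$$

What remains is

$$A_n\sum_{N<n}\theta_N\le\sum_{1\le N<n}\theta_N-(1+\kappa_n)\varphi\sum_{m<N<n}\theta_N+\kappa_n\theta_{n-1}.$$

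Let $(A,\kappa)$ be any limit point of $(A_n,\kappa_n)$, and put $\lambda=\kappa/(1+\kappa)$. Since $\theta_N\le\max\{N,m\}/N!$, we may pass to the limit. Using $\mathbb E[Z;Z>m]=\lambda\Pr[Z\ge m]$, we obtain

$$A\,\mathbb E\max\{Z,m\}\le\mathbb E\max\{Z,m\}-me^{-\lambda}-\kappa\varphi\Pr[Z\ge m].$$

This holds for every $m$. Hence $A\le A(\lambda,\varphi)$ and $A-\kappa c\le G(c,\varphi)$. ∎

### A.5 Proof of Proposition 4.10

Let $s$ be the total reward at $\mathbf 1$, and put $y=(1,0,\dots,0)$. Total click revenue is $\varphi$ at both vectors, so $r_1(y)\le s$. Therefore

$$D(\mathbf 1,y)=-s(1-1/n),\qquad D(0,y)\le s.$$

Apply Lemma A.1 with weight $\theta$ on $(\mathbf 1,y)$ and weight $V-\theta$ on $(0,y)$. If $sV\le C$, the choice $\theta=0$ gives $W\le0$. Otherwise take $\theta=(V-C/s)/(2-1/n)$. The weighted sum of $D$ is at most $sV-\theta s(2-1/n)=C$, so

$$W\le\theta(1-s)=\frac{V+C-sV-C/s}{2-1/n}\le\frac{(\sqrt V-\sqrt C)^2}{2-1/n}.$$

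For the second claim, take $\lambda=(1-\sqrt c)/(1+\sqrt c)$. Then $(1-\lambda)/(1+\lambda)=\sqrt c>\varphi$, and (7) gives

$$G(c,\varphi)>\frac{\lambda}{1+\lambda}-\kappa c=\frac{(1-\sqrt c)^2}{2}.\qquad∎$$

## Appendix B: Omitted Proofs in Section 5

### B.1 Proof of Proposition 5.1

Write $F_x$ for the function $F$ in the proof of Lemma 4.6, and set

$$\Psi(x)=(1-\lambda)\int_0^1e^{-\lambda(1-u)}\frac{F_x(u)}{u}\,du.$$

We have $F_x(u)-F_{(0,x_{-i})}(u)=u\,\mathbb E[H(R_u^{-i}+x_i)-H(R_u^{-i})]$. Hence $r_i^H(x)=\Psi(x)-\Psi(0,x_{-i})$. It follows that $\mathbb E\sum_q\omega_q\Psi(x_q)$ minus the total cost is an exact potential.

By (2), $A(\lambda,0)=1-e^{-\lambda}$. The function $1-e^{-\lambda}-c\lambda/(1-\lambda)$ is strictly concave, and its derivative vanishes when $(1-\lambda)^2e^{-\lambda}=c$. The guarantee follows from Lemmas 4.1 and 4.6.

For the bounds, write

$$1-e^{-\lambda}=\frac{\kappa}{1+\nu(\lambda)\kappa},\qquad\nu(\lambda)=\frac1{1-e^{-\lambda}}-\frac1\lambda+1.$$

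Since $\nu'(\lambda)=\lambda^{-2}-(2\sinh(\lambda/2))^{-2}>0$, the function $\nu$ increases from $3/2$ to $e/(e-1)$ on $(0,1)$. For a constant $\nu$, we have $\max_{\kappa>0}[\kappa/(1+\nu\kappa)-c\kappa]=(1-\sqrt c)^2/\nu$. Both bounds follow. ∎

### B.2 Proof of Theorem 5.2

**Part 1.** The wages are nonincreasing, and $T_N=Nf_N$. Let $Y_N(u)=\operatorname{Bin}(N,u)+\operatorname{Poi}(\lambda K(1-u))$. Then

$$\frac{d}{du}\mathbb E\min\{Y_N(u),K\}=N\Pr[Y_{N-1}(u)<K]-\lambda K\Pr[Y_N(u)<K],$$

where the first term is absent if $N=0$. Integrating over $[0,1]$ gives

$$\min\{N,K\}-KA_K(\lambda)=(1+\kappa)Nf_N-\kappa Kf_{N+1}.$$

In the notation of Lemma A.2, this says that $U_N+\kappa Kf_{N+1}=KA_K(\lambda)$. The case $N=0$ gives $\kappa f_1=A_K(\lambda)$, so $U_N=\kappa K(f_1-f_{N+1})\ge0$. Lemmas A.2, 4.4 and 4.1 prove the claim.

**Part 2.** Fix a global mechanism and an integer $k\ge1$, and put $J=nk+1$.

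**Step 1: The queries.** Identify the creators with $\mathbb Z_n$. Let $Q=\mathbb Z_n^J$, with equal volumes that sum to $V/K$. For a label $\ell\in\{1,\dots,J\}$, let $y^{i,\ell}$ have quality $1$ on the queries $q$ with $q_\ell-i\in\{0,\dots,K-1\}$ modulo $n$, and quality $0$ elsewhere. Let $y^{i,0}=0$. If all creators publish with the same label $\ell\ge1$, every query has exactly $K$ pages, and the value is $V$.

**Step 2: A fixed point.** Let $\Sigma$ be the set of distributions $\mu$ on $\{0,\dots,J\}$ with $\mu(\ell)\le1/k$ for all $\ell\ge1$. Take $(\mu_1,\dots,\mu_n,\lambda)\in\Sigma^n\times[0,1]$. Creator $i$'s *free plan* draws a label $\ell$ from $\mu_i$. Independently, it publishes $y^{i,\ell}$ with probability $\lambda$ and nothing otherwise.

Let $\tau_i(\ell)\ge0$ be her expected payment when she publishes $y^{i,\ell}$ and the others use their free plans. Put $\tau_i=\sum_\ell\mu_i(\ell)\tau_i(\ell)$. Both are polynomials in $(\mu,\lambda)$.

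Map $(\mu,\lambda)$ to the set of $(\mu',\lambda')$ such that

- each $\mu_i'$ maximizes $\sum_\ell\mu'_i(\ell)\tau_i(\ell)$ over $\Sigma$, and
- $\lambda'$ maximizes $\lambda'\big[(1-\lambda)\sum_i\tau_i-C\big]$ over $[0,1]$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we now use.

If $\lambda=1$, the bracket equals $-C<0$, which forces $\lambda=0$. So $\lambda<1$. The bracket is then nonpositive, and it is zero if $\lambda>0$. Therefore

$$(1-\lambda)\sum_i\tau_i\le C,\qquad\lambda\sum_i\tau_i=\kappa C.\tag{9}$$

**Step 3: An unattractive label.** The point mass at $0$ belongs to $\Sigma$, so $\tau_i(0)\le\tau_i$. Suppose $\tau_i(\ell)>\tau_i$. Then $\mu_i(\ell)=1/k$, since otherwise $\mu_i$ could be improved by moving mass to $\ell$ from a label in its support that pays at most $\tau_i$. Each creator thus has at most $k$ such labels. As $J>nk$, some $\ell^*\ge1$ satisfies $\tau_i(\ell^*)\le\tau_i$ for all $i$.

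**Step 4: The market.** Give creator $i$ three plans: publishing nothing, her free plan at cost $0$, and $y^{i,\ell^*}$ at cost $(1-\lambda)\tau_i$. By Step 1 and (9), this is a $(V,C)$-market.

When everyone uses the free plan, creator $i$ has utility $\lambda\tau_i+(1-\lambda)\tau_i(0)$. Her two deviations give $\tau_i(0)$ and $\tau_i(\ell^*)-(1-\lambda)\tau_i\le\lambda\tau_i$. Neither is profitable, so the free plans form a Nash equilibrium. By (9), the engine pays at least $\kappa C$ in expectation.

**Step 5: The value produced.** Two creators draw the same nonzero label with probability at most $n^2/k$. Condition on labels for which this does not happen. On a uniformly random query, the creators then have pages independently, each with probability $s=\lambda K/n$ or $0$. The expected value is therefore at most

$$V\Big(\frac{\mathbb E\min\{\operatorname{Bin}(n,s),K\}}K+\frac{n^2}k\Big).$$

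A Bernoulli variable $X$ and a Poisson variable $X'$, both of mean $s$, can be coupled so that $\mathbb E(X-X')^+=s-(1-e^{-s})\le s^2/2$. Using $n$ independent copies, the first fraction is at most $A_K(\lambda)+ns^2/(2K)\le A_K(\lambda)+K/(2n)$. Subtracting the payments, the equilibrium profit is at most

$$V\Big(A_K(\lambda)-\kappa c+\frac K{2n}+\frac{n^2}k\Big)\le V\Big(G_K(c)+\frac K{2n}+\frac{n^2}k\Big).$$

Letting $k\to\infty$ completes the proof. ∎

### B.3 Proof of Proposition 5.3

For $\Phi^*(x)=x_{(1)}$, a page contributes at level $z$ exactly when none of the other $N(z)-1$ pages that reach this level is sampled. The scaled semivalue is therefore the top-up rule with wages

$$f_N=\int(1-u)^{N-1}\,\xi(du).$$

These wages are bounded and do not depend on $n$.

Suppose the rule guarantees $V\,G(c,0)$ for every $n$. By Theorem 4.7 and (5), there are pairs $(A_n,\kappa_n)$ in a compact set that satisfy (1) and $A_n-\kappa_nc\ge G(c,0)$. A limit point $(A,\kappa)$ has $\kappa>0$, satisfies $A-\kappa c\ge G(c,0)$, and obeys

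$$\mathbf 1\{N\ge1\}-(1+\kappa)Nf_N+\kappa f_{N+1}\ge A\qquad(N\ge0).\tag{10}$$

Average (10) over a Poisson variable with mean $\lambda=\kappa/(1+\kappa)$. The wages cancel, which leaves $1-e^{-\lambda}\ge A$. Hence $\lambda$ is the unique maximizer in Proposition 5.1, $A=1-e^{-\lambda}$, and every inequality in (10) is an equality.

These equalities determine $f_1,f_2,\dots$, and hence all moments of $\xi$. A finite measure on $[0,1]$ is determined by its moments, so at most one scaled semivalue has the stated guarantee. By Proposition 5.1, the tilted Shapley value has it. ∎
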